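# Minimax-Optimal Slate GLM Bandits with Limited Adaptivity and No Diversity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual slate bandit, a learner fills each of $N$ slots with one of $K$ items in $\mathbb R^d$ and observes a single reward from a generalized linear model (GLM). Goyal, Midigeshi and Sinha (2026) gave polynomial-time algorithms with regret $\tilde O(Nd^{3/2}\sqrt T)$ in $O(\log\log T)$ batches and $\tilde O(Nd\sqrt T)$ with rare updates. Both bounds assume that the items the algorithm selects are diverse. We remove this assumption and determine the optimal rate. Let $\ell=\min\{d,\log K\}$, and let $\nu$ be the mean reward variance of the optimal slate. Our batched algorithm runs in polynomial time, uses $O(\log\log T)$ batches, and has regret $\tilde O(N\sqrt{d\ell\nu T})$ plus a term that grows as $T^{o(1)}$. The non-linearity parameter $\kappa$ enters only the second term. We obtain the same leading term against an oblivious adversary with $\tilde O(Nd)$ policy switches, and we prove a matching lower bound that holds even for fully adaptive learners. Against an adaptive adversary, we obtain the leading term $\tilde O(Nd\sqrt{\nu T})$, again without diversity.

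## 1 Introduction

A web page or an advertisement is often assembled from several components and judged by one outcome, such as a click. Slate bandits model this situation. With $N$ slots and $K$ candidates per slot there are $K^N$ slates, so a practical learner cannot enumerate them. Deployed systems also cannot retrain after every observation. This leads to the **batched** setting, where update times are fixed in advance, and the **rarely-switching** setting, where the learner chooses a few update times as it goes.

Goyal, Midigeshi and Sinha [1] studied both settings under GLM rewards. Following Goyal and Sinha [2], they choose items slot by slot. To justify this, they show that the $Nd$-dimensional design matrix is close to its block diagonal. That step uses a *diversity assumption*: given the past, the item selected in each slot has mean zero and second moment at least $\rho I$. This is a condition on the learner's own choices, and its mean-zero part conflicts with learning (Remark 3.3). Their batched bound is also a factor $\sqrt d$ above their rarely-switching bound, and neither bound improves when $K$ is small.

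We show that the design matrix need not be close to block diagonal, and that the optimal regret can be attained in polynomial time.

### 1.1 Our Contributions

First, in Section 3, we give a batched algorithm, `B-ProbeGLM`. It works for every distribution of contexts, including those with dependent slots. Its leading regret term improves on Theorem 3.1 of [1] by a factor $RSd/\sqrt\ell\ge RS\sqrt d$, up to logarithms. Here $R$ bounds the rewards and $S$ bounds the norm of the parameter.

Next, in Section 4, we give two rarely-switching algorithms: `RS-ProbeGLM` for oblivious adversaries and `RS-PairGLM` for adaptive ones.

Finally, in Section 5, we prove a lower bound that matches the leading terms of `B-ProbeGLM` and `RS-ProbeGLM` up to logarithmic factors.

The table lists leading terms without logarithmic factors. In the adversarial rows, $\nu T$ stands for the total reward variance of the optimal slates.

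| Result | Contexts | Regret | Updates | Diversity |
|---|---|---|---|---|
| [1], Theorem 3.1 | i.i.d. | $RSNd^{3/2}\sqrt{\nu T}$ | $O(\log\log T)$ | assumed |
| **Theorem 3.1** | i.i.d. | $N\sqrt{d\ell\nu T}$ | $O(\log\log T)$ | not assumed |
| [1], Theorem 4.1 | adversarial | $R\sqrt T+R\sqrt SNd\sqrt{\nu T}$ | $\tilde O(Nd)$ | assumed |
| **Theorem 4.1** | oblivious | $N\sqrt{d\ell\nu T}$ | $\tilde O(Nd)$ | not assumed |
| **Theorem 4.2** | adaptive | $Nd\sqrt{\nu T}$ | $\tilde O(Nd)$ | not assumed |
| **Theorem 5.1** | i.i.d. | $\Omega(N\sqrt{d\ell\nu T})$ | unlimited | not assumed |

The main idea is as follows. For any design matrix, a simple rounding finds one slate whose squared uncertainty is at least a constant times the *sum* of the squared uncertainties within the slots. Exploring with this slate loses a factor $O(\sqrt N)$ compared with the most uncertain slate. However, elimination only compares two items of the same slot. It therefore needs a confidence radius of order $\sqrt\ell$, whereas comparing whole slates needs $\sqrt{N\ell}$. The two factors cancel.

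### 1.2 Related Work

**Slate Bandits:** The closest works are [1, 2]. For linear rewards, one can also apply methods based on a linear optimization oracle in dimension $Nd$. They give $\tilde O(Nd\sqrt T)$ with an update in every round [3], and $\tilde O((Nd)^{3/2}\sqrt T)$ with $O(\log\log T)$ batches [4].

**Limited Adaptivity:** Ruan, Yang and Zhou [5] and Zhang, Ji and Zhou [6] obtained optimal batched regret for linear contextual bandits. Sawarni et al. [7] treated GLMs. Yu and Oh [8] treat linear and GLM rewards with $O(\log\log T)$ parameter updates, while allowing the policy to change between updates. All of these methods enumerate the actions.

**Finite-Armed GLM Bandits:** The $\sqrt{dT}$ bounds of [9, 10] require a lower bound on the eigenvalues of the context covariance. Bae and Lee [11] removed that requirement for logistic rewards, with leading term $\tilde O(\kappa\sqrt{dT})$ and no limit on updates. For $N=1$, our Theorem 4.1 replaces their factor $\kappa$ by $\sqrt\nu$ and uses $\tilde O(d)$ switches.

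**Borrowed Techniques:** Our design routine adapts the clipped reward-free exploration of [6] (see also [5, 12]), and Lemma A.6 is the matrix inequality of [6]. The levels in `RS-ProbeGLM` are due to Auer [13]. Determinant doubling is from [14] and was combined with levels in [5]. Exploring on demand until the slope of the link is known appears in [7, 15]. Our local estimator is related to the pilot-and-correction method of [11], and its error is split as in [9, 10]. The use of randomization to learn differences between actions is familiar from semiparametric bandits [16]. Lemma A.4 is the classical Hellinger analysis of maximum likelihood [17], and the lower bound uses Assouad's method.

## 2 Notations and Problem Setup

We write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $D=Nd$. For $x\in\mathbb R^D$, $x^i\in\mathbb R^d$ is its $i$th block. For an item $z$ of slot $i$, $\tilde z\in\mathbb R^D$ has $z$ in block $i$ and zeros elsewhere. The letter $C$ denotes a universal constant that may change from line to line. The notation $\tilde O$ hides logarithms of $N,d,S,T$, but not of $K$.

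### 2.1 Contextual Slate Bandits

A *box* is a product $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N$ of nonempty finite subsets of $\mathbb R^d$. At round $t\in[T]$ the learner sees a box $\mathcal X_t$, called the context. Each slot contains at most $K$ items, each of norm at most $N^{-1/2}$. Items are ordered, and ties are broken by this order. The learner plays $x_t\in\mathcal X_t$ and observes a reward $r_t$. We assume $K\ge2$ and $T\ge4$.

### 2.2 Generalized Linear Models

Given the past and $x_t$, the reward has density $\exp(r\,x_t^\top\theta^\star-b(x_t^\top\theta^\star))$ with respect to a fixed measure on $[0,R]$. The unknown $\theta^\star$ lies in $\Theta=\{\theta:\|\theta\|_2\le S\}$, where $S\ge1$ is known. The link is $\mu=\dot b$.

We take $R=1$ from now on. Dividing the rewards by $R$ reduces the general case to this one. It replaces $S$ by $RS$, $\kappa$ by $R^2\kappa$ and $\dot\mu$ by $\dot\mu/R^2$, so in the original units our leading terms change only inside logarithms.

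Since $\dot\mu$ and $\ddot\mu$ are the second and third central moments of the reward, $|\ddot\mu|\le\dot\mu\le1/4$. Hence
$$\dot\mu(a')\le e^{|a-a'|}\dot\mu(a)\qquad\text{for all }a,a'\in\mathbb R. \tag{1}$$
We call $x^\top\theta^\star$ the *score* of $x$. Let $x_{t,\star}$ maximize the score over $\mathcal X_t$, and put
$$\nu_t=\dot\mu(x_{t,\star}^\top\theta^\star),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big(\mu(x_{t,\star}^\top\theta^\star)-\mu(x_t^\top\theta^\star)\big).$$

### 2.3 Limited Adaptivity

A policy maps a context to a distribution on its slates.

**Batched:** Contexts are i.i.d. from an unknown distribution, and $\nu=\mathbb E\,\nu_t$. The batches are fixed in advance. Each batch uses one policy, computed from earlier batches.

**Rarely-Switching:** The learner chooses when to change its policy, and we count the changes. An *oblivious* adversary fixes all contexts in advance. An *adaptive* adversary may choose $\mathcal X_t$ after seeing rounds $1,\dots,t-1$.

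### 2.4 Non-Linearity Parameter $\kappa$

The learner knows a number $\kappa$ such that $\dot\mu(x^\top\theta)\ge1/\kappa$ for every possible slate $x$ and every $\theta\in\Theta$. We enlarge $\kappa$ if necessary so that $\kappa\ge S^2$. The algorithms use the constants
$$\ell=\min\{d,\log K\},\qquad L=5\log(DST),\qquad \Lambda=2\ell+L,\qquad \lambda=S^{-2},$$
$$\epsilon=D^{-1/2},\qquad \tau=\frac1{10\Lambda},\qquad \beta=48\sqrt\Lambda,\qquad \gamma=9\sqrt{\kappa DL}.$$

### 2.5 Two Estimators

The *MLE* on a set of rounds maximizes $\sum_t(r_tx_t^\top\theta-b(x_t^\top\theta))$ over $\Theta$.

The *local estimator* applies when each round has a weight $u_t\in(0,1]$ and a *center* $c_t$ that approximates its score. Let $\Pi_t$ be the projection onto $[c_t-\epsilon,c_t+\epsilon]$, and extend the link linearly outside this interval:
$$\mu_t(a)=\mu(\Pi_ta)+\dot\mu(c_t)(a-\Pi_ta).$$
The local estimator is the solution of
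$$\lambda\theta+\sum_tu_t\big(\mu_t(x_t^\top\theta)-r_t\big)x_t=0. \tag{2}$$
The left side is the gradient of a strongly convex function, so the solution exists and is unique. Both estimators are convex programs in dimension $D$. As in [1], we treat them as solved exactly.

### 2.6 Probing and Pruning

For a box $\mathcal A$ with first slate $x_{\mathcal A}$ and a $D\times D$ matrix $W\succ0$, define the slot diameters and the *width*
$$\delta_i=\max_{y,z\in\mathcal A^i}\|\tilde y-\tilde z\|_{W^{-1}},\qquad \phi(\mathcal A,W)=\|x_{\mathcal A}\|_{W^{-1}}+\sum_{i=1}^N\delta_i.$$
The width is nonincreasing in $W$, and it bounds $\|x\|_{W^{-1}}$ for every $x\in\mathcal A$.

**Probe$(\mathcal A,W)$.** In each slot, pick $y^i,z^i$ attaining $\delta_i$, and put $v_i=(\tilde y^i-\tilde z^i)/2$. Start from $p_0=\sum_i(\tilde y^i+\tilde z^i)/2$. For $i=1,\dots,N$, set $p_i=p_{i-1}+v_i$ if $p_{i-1}^\top W^{-1}v_i\ge0$, and $p_i=p_{i-1}-v_i$ otherwise. Return $p_N$, which is a slate of $\mathcal A$.

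**Prune$(\mathcal A,\theta,W,\alpha)$.** In each slot $i$, keep the items $z$ with $z^\top\theta^i\ge\max_{y\in\mathcal A^i}y^\top\theta^i-\alpha\delta_i$. Return the resulting box.

Given $W^{-1}$, the width and both routines take $O(NK^2d^2+D^2)$ arithmetic operations.

## 3 `B-ProbeGLM`

We describe the algorithm in Section 3.1, state its guarantee in Section 3.2, and compare it with [1] in Section 3.3.

### 3.1 Algorithmic Description

The algorithm has an integer parameter $q\ge2$. Phase $m$ consists of two batches of $n_m$ rounds each, where
$$n_1=1,\qquad n_{m+1}=\min\{qn_m,\lceil\sqrt{Tn_m}\rceil\}. \tag{3}$$
The run stops at round $T$.

**Learning a design.** The routine `Design` takes contexts $\mathcal Y_1,\dots,\mathcal Y_n$ and a rule that assigns to every context $\mathcal X$ a box $\mathcal A(\mathcal X)\subseteq\mathcal X$ and a weight $w(\mathcal X)\in[0,1]$. It sets $U_0=\lambda I$ and defines, for $j\in[n]$,
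$$p_j(\mathcal X)=\mathrm{Probe}(\mathcal A(\mathcal X),U_{j-1}),\qquad u_j(\mathcal X)=\min\Big\{1,\ \tau\big/\|p_j(\mathcal X)\|^2_{U_{j-1}^{-1}}\Big\},$$
$$Q_j(\mathcal X)=u_j(\mathcal X)\,w(\mathcal X)\,p_j(\mathcal X)p_j(\mathcal X)^\top,\qquad U_j=U_{j-1}+Q_j(\mathcal Y_j).$$
Here $\tau/0=\infty$. We call $U_n$ the final matrix.

**Certified contexts.** A context is *certified* once a coarse estimate determines all its scores to within $\epsilon/2$. From then on it has a center $c(\mathcal X)$, and the link is almost linear on its surviving slates. At the start of phase $m$, $\mathcal C_m$ is the set of certified contexts and $\mathcal A_m(\mathcal X)$ is the surviving box of $\mathcal X$.

> **Algorithm 1: `B-ProbeGLM`**
>
> Set $\mathcal C_1=\emptyset$ and $\mathcal A_1(\mathcal X)=\mathcal X$. For $m=1,2,\dots$:
>
> 1. *Planning batch.* For $n_m$ rounds, play the first slate of $\mathcal A_m(\mathcal X_t)$.
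> 2. Run `Design` twice on the contexts of this batch, with boxes $\mathcal A_m$. The *coarse* design has weight $\mathbf 1\{\mathcal X\notin\mathcal C_m\}$ and final matrix $V_m$. The *fine* design has weight $w_m(\mathcal X)=\mathbf 1\{\mathcal X\in\mathcal C_m\}\dot\mu(c(\mathcal X))$ and final matrix $W_m$.
> 3. *Sampling batch.* For $n_m$ rounds, draw $J_t$ uniformly from $[n_m]$ and play $p_{J_t}(\mathcal X_t)$. Use the fine design if $\mathcal X_t\in\mathcal C_m$, and the coarse design otherwise.
> 4. Let $\bar\theta_m$ be the MLE on the sampling batch. Let $\hat\theta_m$ be the local estimator on its certified rounds, with centers $c(\mathcal X_t)$ and weights $u_{J_t}(\mathcal X_t)$.
> 5. Define the next rule as follows.
>    - If $\mathcal X\in\mathcal C_m$, keep it certified and set $\mathcal A_{m+1}(\mathcal X)=\mathrm{Prune}(\mathcal A_m(\mathcal X),\hat\theta_m,W_m,\beta)$.
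>    - If $\mathcal X\notin\mathcal C_m$ and $2\gamma\phi(\mathcal X,V_m)\le\epsilon$, certify it. Set $c(\mathcal X)=\max_{x\in\mathcal X}x^\top\bar\theta_m$ and $\mathcal A_{m+1}(\mathcal X)=\mathrm{Prune}(\mathcal X,\bar\theta_m,V_m,\gamma)$.
>    - Otherwise set $\mathcal A_{m+1}(\mathcal X)=\mathcal X$.

Step 5 is evaluated only for the context at hand, from the stored estimates and matrices. With $M$ phases, the algorithm takes $O(M(NK^2d^2+D^2))$ operations per round, amortized, and solves at most $2M$ convex programs.

### 3.2 Regret Guarantee for `B-ProbeGLM`

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Algorithm 1 uses at most $2M$ batches, where $M\le2+\log_qT+\log_2\log_2T$ is the number of phases. For every distribution of contexts,*
$$\mathbb E\,\mathrm{Reg}(T)\le CM\Big(N\sqrt{d(\ell+L)L\,\nu T}+q^2\kappa N^4d^3L^2\Big).$$
*In particular, $q=\lceil T^{1/\log_2\log_2T}\rceil$ gives at most $4\log_2\log_2T+4$ batches and*
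$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(N\sqrt{d\min\{d,\log K\}\,\nu T}+\kappa N^4d^3\,T^{2/\log_2\log_2T}\Big).$$

### 3.3 Additional Remarks

**Remark 3.2 (Mean variance).** Appendix B of [1] lowers the dependence on $d$ from $d^{3/2}$ to $d$. In exchange it pays a factor $\sqrt N$ and replaces $\nu$ by the largest variance of an optimal slate. The same choice between mean and largest variance appears for $N=1$ in [7]. Theorem 3.1 shows that neither cost is necessary.

**Remark 3.3 (The diversity assumption).** Suppose contexts are i.i.d. and the selected items have conditional mean zero, as Assumption 2.1 of [1] requires. Then $\mathbb E\,x_t^\top\theta^\star=0$, so the expected score gap equals $g_0=\mathbb E\,x_{t,\star}^\top\theta^\star$ in every round. Thus $\mathbb E\,\mathrm{Reg}(T)\ge g_0T/\kappa$. Whenever $g_0>0$, a learner with sublinear regret must violate the assumption.

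## 4 `RS-ProbeGLM` and `RS-PairGLM`

We now allow adversarial contexts. Both algorithms in this section keep their entire policy fixed between switches.

### 4.1 Algorithmic Description

**Oblivious adversary.** Rounds are filed into levels $k=0,\dots,\bar k$, where $\bar k=\lceil\log_2T\rceil$. Level 0 certifies contexts, and level $k\ge1$ compares items at precision $2^{-k}$. Each level has a running matrix $U_k$, a frozen copy $W_k$ and a frozen estimate $\hat\theta_k$.

> **Algorithm 2: `RS-ProbeGLM`**
>
> Set $U_k=W_k=\lambda I$ and $\hat\theta_k=0$ for all $k$. At round $t$:
>
> 1. If $2\gamma\phi(\mathcal X_t,W_0)>\epsilon$, play $x_t=\mathrm{Probe}(\mathcal X_t,W_0)$. File the round at level 0, add $x_tx_t^\top$ to $U_0$, and go to Step 5.
> 2. Set $c_t=\max_{x\in\mathcal X_t}x^\top\hat\theta_0$, $w_t=\dot\mu(c_t)$ and $\mathcal A=\mathrm{Prune}(\mathcal X_t,\hat\theta_0,W_0,\gamma)$.
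> 3. For $k=1,\dots,\bar k$:
>    - If $\beta\phi(\mathcal A,W_k)\le2^{-k}$, replace $\mathcal A$ by $\mathrm{Prune}(\mathcal A,\hat\theta_k,W_k,\beta)$.
>    - Otherwise play $x_t=\mathrm{Probe}(\mathcal A,W_k)$ and set $u_t=\min\{1,\tau/\|x_t\|^2_{W_k^{-1}}\}$. File the round at level $k$, add $u_tw_tx_tx_t^\top$ to $U_k$, and go to Step 5.
> 4. Play the first slate of $\mathcal A$ and leave the round unfiled.
> 5. If $\det U_k>2\det W_k$ for some $k$, set $W_k=U_k$ and recompute $\hat\theta_k$ from the rounds filed at level $k$. Use the MLE for $k=0$ and the local estimator for $k\ge1$.

**Adaptive adversary.** An adaptive adversary destroys the independence that the levels provide. We instead randomize independently between two items in each slot. The conditional covariance of the slate is then block diagonal by construction.

> **Algorithm 3: `RS-PairGLM`**
>
> Set $V=\lambda I_D$, $H^i=\lambda I_d$ for $i\in[N]$, $G=1$ and $\hat\theta=0$. Let $\bar V,\bar H^i,\bar G$ be frozen copies. At round $t$:
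>
> 1. *Probe round.* If $2\gamma\phi(\mathcal X_t,\bar V)>1$, play $x_t=\mathrm{Probe}(\mathcal X_t,\bar V)$, add $x_tx_t^\top$ to $V$, and go to Step 4.
> 2. *Pair round.* Let $\mathcal A=\mathrm{Prune}(\mathcal X_t,\hat\theta,\bar V,\gamma)$ and $\eta_t=\sqrt{\bar G}$. In each slot, let $g^i$ maximize $z^\top\hat\theta^i$ over $z\in\mathcal A^i$, and let $z^i$ maximize $z^\top\hat\theta^i+\eta_t\|z-g^i\|^2_{(\bar H^i)^{-1}}$ over $z\in\mathcal A^i$. Play $g^i$ or $z^i$ according to independent fair coins.
> 3. Set $c_t=g^\top\hat\theta$, $w_t=\dot\mu(c_t)$ and $y_t^i=z^i-g^i$. Add $w_ty_t^i(y_t^i)^\top$ to each $H^i$, and add $w_t$ to $G$.
> 4. If $G\det V\prod_i\det H^i$ exceeds twice its frozen value, refresh all frozen copies and let $\hat\theta$ be the MLE on all rounds so far.

### 4.2 Guarantees and Remarks

Both algorithms take $\mathrm{poly}(N,K,d,\log T)$ operations per round and solve one convex program per switch. The proofs are in Appendix B.

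**Theorem 4.1.** *Algorithm 2 switches its policy $O(NdL^2)$ times. Against an oblivious adversary, with probability at least $1-1/T$,*
$$\mathrm{Reg}(T)\le C\Big(NL\sqrt{d(\ell+L)\textstyle\sum_t\nu_t}+\kappa N^4d^3L^2\Big).$$

**Theorem 4.2.** *Algorithm 3 switches its policy $O(Nd\log(ST))$ times. Against an adaptive adversary, with probability at least $1-1/T$,*
$$\mathrm{Reg}(T)\le C\Big(NdL\sqrt{\textstyle\sum_t\nu_t}+\kappa N^3d^2L^2\Big).$$

**Remark 4.3.** A gap between the two adversaries is to be expected. For linear rewards with $N=1$ and polynomially large $K\ge d$, Jin [18] shows that adaptive contexts force regret $d^{3/4}\sqrt T$ up to logarithmic factors.

## 5 Lower Bound

The next theorem, proved in Appendix C, places no limit on computation or adaptivity.

**Theorem 5.1.** *Fix a GLM as in Section 2.2 and a number $a$ with $\nu_0=\dot\mu(a)>0$. Let $d,K\ge2$, $S^2\ge2a^2+1$ and $T\ge N^2d^2/\nu_0$. For every learner there is an instance, with i.i.d. contexts and independent slots, in which $\nu_0/e\le\nu_t\le e\nu_0$ for all $t$ and*
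$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac1{60}\,N\sqrt{d\min\{d,\log K\}\,\nu_0T}.$$

Thus the leading terms of Theorems 3.1 and 4.1 are optimal in $N,d,K,T$ and the variance simultaneously, up to logarithms of $N,d,S,T$. The same holds for Theorem 4.2 when $K\ge2^d$.

## 6 Conclusions

For i.i.d. and oblivious contexts, slate GLM bandits can be learned at the minimax rate in polynomial time, with few updates and no diversity assumption. Our optimality claims concern the leading terms, which dominate once $T$ exceeds a polynomial in $\kappa,N,d$. We do not claim that the additive terms are optimal. The optimal rate against an adaptive adversary when $\log K\ll d$ is also left open.

## A Regret Analysis for `B-ProbeGLM`

### A.1 Notations

A triple $(\theta,W,\alpha)$ is *accurate* for a context $\mathcal X$ if
$$|(\tilde y-\tilde z)^\top(\theta-\theta^\star)|\le\alpha\|\tilde y-\tilde z\|_{W^{-1}}\qquad\text{for all }i\in[N]\text{ and }y,z\in\mathcal X^i.$$
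We write $x_\star$ for the optimal slate of $\mathcal X$. The *gap* of $x\in\mathcal X$ is $(x_\star-x)^\top\theta^\star$.

### A.2 Proof of Theorem 3.1

**Number of phases.** The quantity $\log_2(T/n_m)$ starts at $\log_2T$ and stays nonnegative. Each step of (3) either lowers it by $\log_2q$ or at least halves it. A phase in which it is at most 1 reaches the horizon. Hence $M\le1+\log_qT+\lceil\log_2\log_2T\rceil$.

**The good event.** Let $\mathcal X$ be a fresh context, independent of the run. For $m<M$, let $E_m$ be the event that, for every $k\le m$,

- (i) $\|\bar\theta_k-\theta^\star\|_{V_k}\le\gamma$, and
- (ii) $(\hat\theta_k,W_k,\beta)$ is accurate for $\mathcal X$.

Fix $k$ and condition on the earlier phases. Lemma A.3(a) holds for both designs of phase $k$, except with probability $4TDe^{-L}$. Suppose it does.

Given the planning batch, the conditional second moments of the slates in the sampling batch sum to at least $\Sigma-\lambda I$, where $\Sigma$ is the matrix of Lemma A.3 for the coarse design. Lemma A.4 therefore gives
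$$0.45\,\|\bar\theta_k-\theta^\star\|^2_{V_k}\le\|\bar\theta_k-\theta^\star\|^2_\Sigma\le33\kappa DL,$$
except with probability $e^{-L}$. This implies (i).

For (ii), condition also on $\mathcal X$ and on the contexts and indices $J_t$ of the sampling batch. The slates of that batch are now fixed, and its rewards are independent. If (i) holds in the earlier phases, Lemma A.2(b) gives $|x_t^\top\theta^\star-c(\mathcal X_t)|\le\epsilon$ in every certified round. The matrix $H$ of Lemma A.5 is the matrix $H$ of Lemma A.3 for the fine design, so $H\succeq W_k/8$. Consequently
$$u_t^2\|x_t\|^2_{H^{-1}}\le8u_t\|x_t\|^2_{U_{J_t-1}^{-1}}\le8\tau\le1/\Lambda.$$
Lemma A.5 applies, and gives (ii) except with probability $4De^{-L}$, because $\sqrt8\le3$.

A union bound over at most $T$ phases yields $\mathbb P(E_m^c)\le6T^2De^{-L}\le1/T$.

**Uncertified contexts.** If $\mathcal X\notin\mathcal C_{m+1}$, then its coarse weight in phase $m$ is 1 and $(2\gamma/\epsilon)\phi(\mathcal X,V_m)>1$. Lemma A.3(b) with $\alpha=2\gamma/\epsilon$ gives
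$$\mathbb P(\mathcal X\notin\mathcal C_{m+1})\le\frac{200\gamma^2ND^2L}{n_m}\le\frac{C\kappa N^4d^3L^2}{n_m}. \tag{4}$$

**Certified contexts.** Suppose $E_m$ holds and $\mathcal X\in\mathcal C_m$. By Lemma A.2, $\mathcal A_m(\mathcal X)$ contains $x_\star$, and all its scores are within $\epsilon\le1$ of $c(\mathcal X)$. By the same lemma, every slate of $\mathcal A_{m+1}(\mathcal X)$ has gap at most $2\psi_m$, where
$$\psi_m=\min\{1,\ \beta\phi(\mathcal A_m(\mathcal X),W_m)\}.$$
By (1), such a slate has regret at most $2e\,w_m(\mathcal X)\psi_m$, and $w_m(\mathcal X)\le e\dot\mu(x_\star^\top\theta^\star)$. The Cauchy–Schwarz inequality and Lemma A.3(b) with $\alpha=\beta$ give
$$\mathbb E[\mathbf 1_{E_m}w_m(\mathcal X)\psi_m]\le\sqrt{e\nu}\,\sqrt{\mathbb E[w_m(\mathcal X)\psi_m^2]}\le CN\sqrt{\frac{d\Lambda L\nu}{n_m}}. \tag{5}$$

**Summation.** The first two phases contain at most $2+2q$ rounds. Consider a round of phase $m+1\ge3$. Its context is independent of phases $1,\dots,m$, and its slate lies in $\mathcal A_{m+1}(\mathcal X_t)$. We bound its regret by 1 if $E_m$ fails or $\mathcal X_t\notin\mathcal C_m$. By (4) and (5), its expected regret is at most
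$$\frac1T+\frac{C\kappa N^4d^3L^2}{n_{m-1}}+CN\sqrt{\frac{d\Lambda L\nu}{n_m}}.$$
The phase has at most $2n_{m+1}$ rounds, and (3) gives $n_{m+1}\le q^2n_{m-1}$ and $n_{m+1}\le2\sqrt{Tn_m}$. Summing over the phases proves the theorem. ∎

### A.3 Supporting Lemmas for Theorem 3.1

**Lemma A.1 (Probing).** *If $p=\mathrm{Probe}(\mathcal A,W)$, then $\phi(\mathcal A,W)\le5\sqrt N\,\|p\|_{W^{-1}}$.*

*Proof.* The choice of signs gives $\|p_i\|^2_{W^{-1}}\ge\|p_{i-1}\|^2_{W^{-1}}+\delta_i^2/4$. Hence $\sum_i\delta_i^2\le4\|p\|^2_{W^{-1}}$, and so $\sum_i\delta_i\le2\sqrt N\|p\|_{W^{-1}}$. Since $\|x_{\mathcal A}\|_{W^{-1}}\le\|p\|_{W^{-1}}+\sum_i\delta_i$, the width is at most $(1+4\sqrt N)\|p\|_{W^{-1}}$. ∎

**Lemma A.2 (Pruning).**

*(a) Let $(\theta,W,\alpha)$ be accurate for $\mathcal X$, and let $\mathcal A\subseteq\mathcal X$ be a box containing $x_\star$. Then $\mathrm{Prune}(\mathcal A,\theta,W,\alpha)$ contains $x_\star$, and its slates have gap at most $2\alpha\phi(\mathcal A,W)$.*

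*(b) Let $\|\theta-\theta^\star\|_V\le\gamma$ and $c=\max_{x\in\mathcal X}x^\top\theta$. Then $\mathrm{Prune}(\mathcal X,\theta,V,\gamma)$ contains $x_\star$, and its slates satisfy $|x^\top\theta^\star-c|\le2\gamma\phi(\mathcal X,V)$.*

*Proof.* (a) The estimated and true differences between two items of $\mathcal A^i$ differ by at most $\alpha\delta_i$. So $x_\star^i$ survives, and any survivor $z$ has $(x_\star^i-z)^\top(\theta^\star)^i\le2\alpha\delta_i$. Sum over $i$.

(b) By Cauchy–Schwarz, $(\theta,V,\gamma)$ is accurate, so $x_\star$ survives. A surviving slate has $0\le c-x^\top\theta\le\gamma\sum_i\delta_i$ and $|x^\top(\theta-\theta^\star)|\le\gamma\|x\|_{V^{-1}}$. Each bound is at most $\gamma\phi(\mathcal X,V)$. ∎

**Lemma A.3 (Design).** *Run `Design` with a fixed rule on $n\le T$ i.i.d. contexts. Let $\mathcal X,\mathcal X_1,\dots,\mathcal X_n$ be further independent contexts with the same law, and let $J_1,\dots,J_n$ be independent and uniform on $[n]$. Put*
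$$\Sigma=\lambda I+\sum_{j=1}^n\mathbb E_{\mathcal X}Q_j(\mathcal X),\qquad H=\lambda I+\sum_{t=1}^nQ_{J_t}(\mathcal X_t).$$

*(a) With probability at least $1-2nDe^{-L}$, we have $\Sigma\succeq0.45\,U_n$ and $H\succeq U_n/8$.*

*(b) For every $\alpha\ge\sqrt\Lambda$,*
$$\mathbb E\big[w(\mathcal X)\min\{1,\alpha\phi(\mathcal A(\mathcal X),U_n)\}^2\big]\le50\alpha^2NDL/n.$$

*Proof.* (a) The weight $u_j$ ensures that $Q_j(\cdot)\preceq\tau U_{j-1}$, and $L\tau\le1/10$. The first bound of Lemma A.6, with $B_j=\tau U_{j-1}$, gives $U_n\preceq2\Sigma+U_n/10$. This is the first claim. Given the design, the matrices $Q_{J_t}(\mathcal X_t)$ are i.i.d., are bounded by $\tau U_n$, and have mean $(\Sigma-\lambda I)/n$. The second bound of Lemma A.6 gives $H\succeq\Sigma/2-U_n/10\succeq U_n/8$.

(b) We have $U_n\succeq U_{j-1}$ and $25N\alpha^2\tau\ge1$. By Lemma A.1, for each $j$ the expression inside the expectation is at most
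$$25N\alpha^2\,w(\mathcal X)\min\big\{\tau,\|p_j(\mathcal X)\|^2_{U_{j-1}^{-1}}\big\}=25N\alpha^2\operatorname{tr}\big(U_{j-1}^{-1}Q_j(\mathcal X)\big).$$
Both $\mathcal X$ and $\mathcal Y_j$ are independent of $U_{j-1}$, so replacing $\mathcal X$ by $\mathcal Y_j$ on the right preserves the expectation. The resulting traces are at most $\tau\le1$, and by Lemma A.7 they sum to at most $2DL$. Average over $j$. ∎

### A.4 Results on the Estimators

Define
$$h(x,\theta)=1-\exp\Big(b\big(\tfrac{x^\top\theta+x^\top\theta^\star}2\big)-\tfrac12b(x^\top\theta)-\tfrac12b(x^\top\theta^\star)\Big).$$
Write $s=x^\top(\theta-\theta^\star)$, and suppose $\dot\mu\ge a>0$ between $x^\top\theta$ and $x^\top\theta^\star$. Then the exponent is at most $-as^2/8$. Therefore
$$h(x,\theta)\ge as^2/16\qquad\text{whenever }as^2\le8. \tag{6}$$

**Lemma A.4 (MLE).** *Let $(x_t,r_t)$ be at most $T$ rounds adapted to a filtration $(\mathcal F_t)$, with $r_t$ following the GLM given $\mathcal F_{t-1}$ and $x_t$. Let $\pi_t$ be the law of $x_t$ given $\mathcal F_{t-1}$. With probability at least $1-e^{-L}$, for every $n$ the MLE $\hat\theta$ on the first $n$ rounds satisfies*
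$$\sum_{t\le n}\mathbb E_{x\sim\pi_t}h(x,\hat\theta)\le2DL,\qquad \|\hat\theta-\theta^\star\|^2_{\lambda I+\sum_{t\le n}\mathbb E_{\pi_t}xx^\top}\le33\kappa DL.$$

*Proof.* Let $f_t(\theta)=r_tx_t^\top\theta-b(x_t^\top\theta)$ and $h_t(\theta)=\mathbb E_{x\sim\pi_t}h(x,\theta)$. For fixed $\theta$, the form of the reward density gives
$$\mathbb E\big[e^{(f_t(\theta)-f_t(\theta^\star))/2}\mid\mathcal F_{t-1}\big]=1-h_t(\theta)\le e^{-h_t(\theta)}.$$
So $\exp\sum_{t\le n}\big(\tfrac12(f_t(\theta)-f_t(\theta^\star))+h_t(\theta)\big)$ is a supermartingale. Take a $1/T$-net of $\Theta$ of size at most $(3ST)^D$. By Ville's inequality and a union bound, with probability at least $1-e^{-L}$,
$$\sum_{t\le n}h_t(\theta)\le\tfrac12\sum_{t\le n}\big(f_t(\theta^\star)-f_t(\theta)\big)+D\log(3ST)+L$$
for all $n$ and all net points $\theta$.

Since $r_t$ and $\mu$ lie in $[0,1]$ and slates have norm at most 1, $f_t$ is 1-Lipschitz and $h_t$ is $\frac12$-Lipschitz. Apply the display at the net point nearest to $\hat\theta$, and use $\sum_t f_t(\hat\theta)\ge\sum_t f_t(\theta^\star)$. This gives $\sum_th_t(\hat\theta)\le1+D\log(3ST)+L\le2DL$.

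For the second claim, apply (6) with $a=1/\kappa$, which is allowed because $s^2\le4S^2\le4\kappa$. Then add $\lambda\|\hat\theta-\theta^\star\|_2^2\le4\le\kappa DL$. ∎

**Lemma A.5 (Local estimator).** *Fix slates $x_t$, weights $u_t\in(0,1]$ and centers $c_t$ with $|x_t^\top\theta^\star-c_t|\le\epsilon$. Let the rewards be independent. Put $H=\lambda I+\sum_tu_t\dot\mu(c_t)x_tx_t^\top$, and assume that $u_t^2\|x_t\|^2_{H^{-1}}\le1/\Lambda$ for all $t$. Let $\hat\theta$ solve (2). For each fixed context $\mathcal X$, the triple $(\hat\theta,H,\beta/3)$ is accurate for $\mathcal X$ with probability at least $1-4De^{-L}$.*

*Proof.* Put $\xi=\sum_tu_t(r_t-\mu(x_t^\top\theta^\star))x_t-\lambda\theta^\star$. We have $\mu_t(x_t^\top\theta^\star)=\mu(x_t^\top\theta^\star)$. By (1), every secant slope of $\mu_t$ lies between $e^{-\epsilon}\dot\mu(c_t)$ and $e^{\epsilon}\dot\mu(c_t)$. So (2) can be written as $F(\hat\theta-\theta^\star)=\xi$, for a symmetric matrix $F$ with $e^{-\epsilon}H\preceq F\preceq e^\epsilon H$. The operator norm of $H^{1/2}F^{-1}H^{1/2}-I$ is then at most $e^\epsilon-1\le2\epsilon$. Hence, for every $v$,
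$$|v^\top(\hat\theta-\theta^\star)|\le|v^\top H^{-1}\xi|+2\epsilon\,\|v\|_{H^{-1}}\|\xi\|_{H^{-1}}. \tag{7}$$

Fix $v$ with $\|v\|_{H^{-1}}=1$. The variables $u_t(r_t-\mu(x_t^\top\theta^\star))\,v^\top H^{-1}x_t$ are independent, centered, and at most $\Lambda^{-1/2}$ in absolute value. Their variances sum to at most $e\sum_tu_t\dot\mu(c_t)(v^\top H^{-1}x_t)^2\le e$. Also $|\lambda v^\top H^{-1}\theta^\star|\le\sqrt\lambda S=1$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
$$|v^\top H^{-1}\xi|\le\sqrt{2e\Lambda}+\tfrac23\sqrt\Lambda+1\le4\sqrt\Lambda. \tag{8}$$

First apply (8) to the $D$ columns of $H^{1/2}$. This gives $\|\xi\|_{H^{-1}}\le4\sqrt{D\Lambda}$.

Next apply (8) to at most $e^{2\ell}$ vectors in each slot $i$. If $\log K\le d$, use the normalized nonzero differences $\tilde y-\tilde z$ with $y,z\in\mathcal X^i$. Otherwise, use a $\frac12$-net of the $\|\cdot\|_{H^{-1}}$-unit sphere of the $i$th block. Such a net exists with at most $5^d$ points, and passing from the net to the sphere costs a factor 2. In both cases, $|v^\top H^{-1}\xi|\le8\sqrt\Lambda\|v\|_{H^{-1}}$ for every difference $v$ within a slot.

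The total failure probability is at most $2(D+Ne^{2\ell})e^{-\Lambda}\le4De^{-L}$. Since $\epsilon=D^{-1/2}$, the right side of (7) is at most $16\sqrt\Lambda\|v\|_{H^{-1}}=(\beta/3)\|v\|_{H^{-1}}$. ∎

### A.5 Other Relevant Lemmas

The first lemma is a form of Lemma 1 of [6]. We include a proof to fix the constants.

**Lemma A.6.** *Let $Q_1,\dots,Q_n$ be adapted $D\times D$ matrices with conditional means $\bar Q_j=\mathbb E[Q_j\mid\mathcal F_{j-1}]$. Let $0\prec B_1\preceq\dots\preceq B_n$ be predictable, with $0\preceq Q_j\preceq B_j$. Each of the following holds with probability at least $1-nDe^{-L}$:*
$$\sum_jQ_j\preceq2\sum_j\bar Q_j+LB_n,\qquad\quad \sum_jQ_j\succeq\frac12\sum_j\bar Q_j-LB_n.$$

*Proof.* Let $Z_j$ be the $j$th partial sum of $Q_j-2\bar Q_j$ for the first bound, and of $\frac12\bar Q_j-Q_j$ for the second. Put $\Phi(Z,B)=\operatorname{tr}\exp(B^{-1/2}ZB^{-1/2})$.

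If $0\preceq A\preceq I$, then $e^A\preceq I+2A$ and $e^{-A}\preceq I-A/2$. For random such $A$, it follows that $\log\mathbb Ee^A\preceq2\mathbb EA$ and $\log\mathbb Ee^{-A}\preceq-\frac12\mathbb EA$. Corollary 3.3 of [19] states that $\mathbb E\operatorname{tr}e^{P+A}\le\operatorname{tr}e^{P+\log\mathbb Ee^A}$ for fixed symmetric $P$ and random symmetric $A$. Together these give
$$\mathbb E[\Phi(Z_j,B_j)\mid\mathcal F_{j-1}]\le\Phi(Z_{j-1},B_j).$$
The eigenvalues of $B^{-1/2}ZB^{-1/2}$ are the min-max values of $v^\top Zv/v^\top Bv$. Enlarging $B$ cannot increase their positive parts, so $\Phi(Z,B_j)\le\Phi(Z,B_{j-1})+D$. Hence $\mathbb E\Phi(Z_n,B_n)\le nD$, and Markov's inequality completes the proof. ∎

**Lemma A.7** (see [14], Lemmas 11 and 12). *Let $U_j=\lambda I_k+\sum_{s\le j}a_sa_s^\top$, where $\|a_s\|_2\le1$ and $j\le n\le T$. Then*
$$\sum_{j\le n}\min\{1,\|a_j\|^2_{U_{j-1}^{-1}}\}\le2\log\frac{\det U_n}{\det U_0}\le2k\log(1+TS^2)\le2kL.$$
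*Moreover, if $U\succeq W\succ0$ and $\det U\le2\det W$, then $U\preceq2W$.*

## B Regret Analysis for the Rarely-Switching Algorithms

### B.1 Proof of Theorem 4.1

**Switches.** Each switch doubles the determinant of some $W_k$. By Lemma A.7, this happens $O(DL)$ times at each of the $\bar k+1=O(L)$ levels. The same lemma shows that $U_k\preceq2W_k$ at the start of every round.

**The good event.** Fix the contexts. Take independent uniform variables $\zeta_{k,t}$, and generate the reward of round $t$ from $\zeta_{k,t}$ if the round is filed at level $k$.

The levels below $k$ determine whether a round reaches level $k$, and with which box and center. Level $k$ then files rounds, chooses slates and weights, and refreshes $W_k$ without consulting $\hat\theta_k$. By induction, the rounds, slates, centers, weights and refresh times of level $k$ are functions of $(\zeta_{j,t})_{j<k,\,t\le T}$. Given these variables, the rewards of level $k$ are independent.

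In particular, the slates of level 0 are deterministic. By Lemma A.4, $\|\hat\theta_0-\theta^\star\|_{W_0}\le\gamma$ at all times, except with probability $e^{-L}$. This event depends only on $(\zeta_{0,t})_t$. On it, Lemma A.2(b) shows that the box of Step 2 contains $x_{t,\star}$ and that its scores are within $\epsilon$ of $c_t$.

For each round $t$ and each $k\ge1$, condition on the lower levels and apply Lemma A.5 to the estimate $\hat\theta_k$ in force at round $t$. Here $H=W_k$ and $\mathcal X=\mathcal X_t$. The condition $u_s^2\|x_s\|^2_{H^{-1}}\le\tau\le1/\Lambda$ holds because $W_k$ only grows. So every pruning uses an accurate triple, except with probability $(4T^2D+1)e^{-L}\le1/T$. We work on this event.

**Level 0.** By Lemma A.1, a round filed at level 0 has $\|x_t\|^2_{U_0^{-1}}\ge\epsilon^2/(200N\gamma^2)$. By Lemma A.7, there are at most $400\gamma^2ND^2L\le C\kappa N^4d^3L^2$ such rounds.

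**Level $k\ge1$.** A round filed at level $k$ has gap at most $4\cdot2^{-k}$. For $k=1$ this follows from $\epsilon\le1$, and for $k>1$ from Lemma A.2(a) at level $k-1$. By (1), its regret is at most $4e\,w_t2^{-k}$.

By Lemma A.1, the same round satisfies
$$u_tw_t\|x_t\|^2_{U_k^{-1}}\ge\tfrac12w_t\min\big\{\tau,\|x_t\|^2_{W_k^{-1}}\big\}\ge\frac{w_t4^{-k}}{50N\beta^2}.$$
Let $\Omega_k$ be the sum of $w_t$ over level $k$. Lemma A.7 gives $4^{-k}\Omega_k\le100N\beta^2DL$. So the regret of level $k$ is at most
$$4e\,2^{-k}\Omega_k\le40e\,\beta\sqrt{NDL\,\Omega_k}.$$
By (1), $\sum_k\Omega_k\le e\sum_t\nu_t$. By Cauchy–Schwarz, these levels contribute at most $CNL\sqrt{d\Lambda\sum_t\nu_t}$ in total.

**Unfiled rounds.** These have gap at most $2/T$, so together they contribute at most 1. ∎

### B.2 Proof of Theorem 4.2

**Switches.** By Lemma A.7, the logarithm of the product in Step 4 grows by $O(D\log(ST))$ over the run. This bounds the number of switches. Every factor of the product is nondecreasing. So at the start of each round, $V\preceq2\bar V$, $H^i\preceq2\bar H^i$ and $G\le2\bar G$.

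**Confidence bounds.** Apply Lemma A.4 with $\mathcal X_t$ included in $\mathcal F_{t-1}$, and work on its event, which has probability at least $1-1/T$. Consider any frozen state and put $\Delta=\hat\theta-\theta^\star$. In a probe round the slate is determined by $\mathcal F_{t-1}$, so $\|\Delta\|_{\bar V}\le\gamma$. By Lemma A.2(b), in every pair round $s$ the pruned box contains $x_{s,\star}$, and its scores are within 1 of $c_s$.

Let $s$ be a pair round that precedes the frozen state. Since $\bar V$ only grows, every $x\in\mathcal X_s$ has $|x^\top\Delta|\le\gamma\phi(\mathcal X_s,\bar V)\le1/2$. So (6) holds with $a=e^{-3/2}w_s$ on the support of $\pi_s$. Because the coins are independent,
$$\mathbb E_{x\sim\pi_s}h(x,\hat\theta)\ge\frac{w_s}{72}\operatorname{Var}_{x\sim\pi_s}(x^\top\Delta)=\frac{w_s}{288}\sum_i\big((y_s^i)^\top\Delta^i\big)^2.$$
Summing over $s$ and using Lemma A.4 gives $\sum_i\|\Delta^i\|^2_{\bar H^i}\le4+576DL\le600DL$. By Cauchy–Schwarz and the AM–GM inequality, for every $v\in\mathbb R^D$ and $\eta>0$,
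$$|v^\top\Delta|\le\eta\sum_i\|v^i\|^2_{(\bar H^i)^{-1}}+\frac{150DL}\eta. \tag{9}$$

**Probe rounds.** By Lemma A.1, each has $\|x_t\|^2_{V^{-1}}\ge1/(200N\gamma^2)$. By Lemma A.7, there are at most $400\gamma^2NDL\le C\kappa N^3d^2L^2$ of them.

**Pair rounds.** Put $Y_t=\sum_i\|y_t^i\|^2_{(\bar H^i)^{-1}}$. Apply (9) with $v=x_{t,\star}-g$ and $\eta=\eta_t$, and use the definitions of $z^i$ and $g^i$:
$$(x_{t,\star}-g)^\top\theta^\star\le\sum_i(y_t^i)^\top\hat\theta^i+\eta_tY_t+\frac{150DL}{\eta_t}\le\eta_tY_t+\frac{150DL}{\eta_t}.$$
Comparing $z^i$ with the candidate $g^i$ shows that $-(y_t^i)^\top\hat\theta^i\le\eta_t\|y_t^i\|^2_{(\bar H^i)^{-1}}$. Hence (9) with $v=g-x_t$ gives
$$(g-x_t)^\top\theta^\star\le2\eta_tY_t+\frac{150DL}{\eta_t}.$$
The gap of $x_t$ is therefore at most $3\eta_tY_t+300DL/\eta_t$. The regret of the round is at most $e\,w_t$ times the gap, and also at most 1. Since $\eta_t\ge1$ and $H^i\preceq2\bar H^i$, it is at most
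$$300e\,DL\,\frac{w_t}{\eta_t}+6e\,\eta_t\sum_i\min\big\{1,\ w_t\|y_t^i\|^2_{(H^i)^{-1}}\big\}. \tag{10}$$

Let $G_t$ be the value of $G$ after round $t$. Then $G_t\le2\eta_t^2+\frac14\le3\eta_t^2$, so $\sum_tw_t/\eta_t\le\sqrt3\sum_tw_t/\sqrt{G_t}\le2\sqrt{3G_T}$. Also $\eta_t\le\sqrt{G_T}$. By Lemma A.7 in each slot, the minima in (10) sum to at most $2DL$ over all rounds and slots. So the pair rounds contribute at most $CDL\sqrt{G_T}$. Finally, $G_T\le1+e\sum_t\nu_t$ by (1). ∎

## C Proof of Theorem 5.1

**The instances.** Put
$$k=\min\{d-1,\lfloor\log_2K\rfloor\},\qquad g=\lfloor(d-1)/k\rfloor,\qquad \omega^2=\frac g{4e\nu_0T}.$$
Choose $g$ disjoint groups of $k$ coordinates from $\{2,\dots,d\}$. In every round, each slot independently draws a uniformly random group $B$, whose coordinates we call *active* in that slot. The slot offers the $2^k\le K$ items
$$\frac1{\sqrt{2N}}\Big(\mathbf e_1+\frac1{\sqrt k}\sum_{j\in B}\sigma_j\mathbf e_j\Big),\qquad\sigma\in\{\pm1\}^B.$$
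Each has norm $N^{-1/2}$. For an array of signs $\xi=(\xi_{ij})$, indexed by the $N$ slots and the $gk$ grouped coordinates, let
$$\theta_\xi^i=a\sqrt{2/N}\,\mathbf e_1+\omega\sqrt{2Nk}\sum_j\xi_{ij}\mathbf e_j.$$
The condition on $T$ gives $2N^2k^2g\omega^2\le1$. Hence $\|\theta_\xi\|_2^2\le2a^2+1\le S^2$ and $Nk\omega\le1$.

A slate with signs $\sigma_{ij}$ has score $a+\omega\sum\sigma_{ij}\xi_{ij}$, where the sum runs over the active pairs $(i,j)$. All scores lie in $[a-1,a+1]$, and on this interval $\nu_0/e\le\dot\mu\le e\nu_0$ by (1). So the regret of a round is at least $2\omega\nu_0/e$ times the number of active pairs with $\sigma_{ij}\ne\xi_{ij}$.

**Testing one sign.** Let $\xi$ and $\xi'$ differ only at $(i,j)$. Their reward laws agree unless $(i,j)$ is active, which has probability $1/g$. When it is active, the scores differ by $2\omega$, so the Kullback–Leibler divergence between the reward laws is at most $\frac12e\nu_0(2\omega)^2$. By the chain rule, the divergence between the two laws of the history is at most $2e\nu_0\omega^2T/g=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

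The context of round $t$ is independent of the earlier history. So, conditionally on $(i,j)$ being active at round $t$, the probabilities of choosing the wrong sign under $\xi$ and under $\xi'$ sum to at least $\frac12$.

**Averaging.** For uniformly random $\xi$, the expected regret is therefore at least
$$T\cdot Ngk\cdot\frac1{4g}\cdot\frac{2\omega\nu_0}e=\frac{N\sqrt{k\cdot kg\cdot\nu_0T}}{4e^{3/2}}.$$
Since $k\ge\ell/2$ and $kg\ge d/4$, this is at least $N\sqrt{d\ell\nu_0T}/60$. Some $\xi$ attains at least the average. ∎
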